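# One flat direction: lower bounds and a randomized algorithm for logarithmic regret from gradients

Claude

*Autonomous unpublished manuscript*

**Abstract** Hazan, Agarwal and Kale (2007) showed that one gradient per round suffices for regret $O(\log T)$ on strongly convex costs and $O(n\log T)$ on exp-concave costs in $\mathbb R^n$. We ask whether the factor $n$ can be avoided for smooth costs that are strongly convex except along one flat direction, which changes from round to round. The curvature and smoothness constants are held fixed.

For deterministic players it cannot. Squared distances to lines force regret $\Omega(\sqrt T)$ for $T\le n^2$ and $\Omega(n\log T)$ for $T\ge n^3$. Randomized players suffer $\Omega(\sqrt{\min\{T,n\}})$ against an adaptive adversary and $\Omega(\sqrt{\min\{T,\log n\}})$ against an oblivious one.

The last bound cannot be made polynomial in $n$. Against an oblivious adversary, a randomized algorithm with one gradient per round has expected regret $O(\log^3 n\,\log T)$, and $\mathrm{poly}(m,\log n)\log T$ for $m$ flat directions. It plays in the ball of radius 2 and competes with the unit ball, and the lower bounds grant the player the same freedom. In this game randomization improves the dependence on the dimension exponentially.

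**Keywords** Online convex optimization · Logarithmic regret · Lower bounds · Randomization

## 1 Introduction

In online convex optimization a player repeatedly picks a point and then pays a convex cost at that point. Her *regret* is her total cost minus that of the best fixed point.

Hazan, Agarwal and Kale (2007), henceforth HAK, obtained logarithmic regret for two kinds of costs. For costs curved in every direction, Online Gradient Descent has regret $O(\log T)$. For costs only known to be curved along their gradients, Online Newton Step and Follow the Approximate Leader have regret $O(n\log T)$. All three algorithms are deterministic and need only the gradient at the point played.

The factor $n$ is necessary for linear regression, where each cost is flat in $n-1$ directions. We study the opposite end of the range, where each cost is flat in one direction, or a few. An example is the squared distance to a line, which is the cost of locating a target from a bearing. Another is a least squares cost from which a per-round nuisance parameter has been minimized out.

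One might expect such costs to be nearly as easy as strongly convex ones. We show that for a deterministic player who sees gradients, one flat direction already costs the whole factor $n$. So the bound of Online Newton Step cannot be improved even on this small class.

Randomization changes the answer. When entire cost functions are revealed it never helps, because a player can replace her random point by its mean. With gradient feedback this argument fails, since the point played determines what is learned. We give a randomized Newton-type algorithm whose regret against an oblivious adversary is polylogarithmic in $n$, provided it may play in a ball twice as wide as the one it competes with. Two further lower bounds show that some dependence on $n$ must remain, and that it becomes polynomial again if the adversary can react to past plays.

### 1.1 Curvature and randomization

Zinkevich (2003) proved the $O(\sqrt T)$ bound for general convex costs. Abernethy et al. (2008) found the minimax regret for strongly convex costs, and Vovk (2001) proved a lower bound of order $n\log T$ for regression. Our deterministic lower bound combines a Bayesian argument like Vovk's with a resisting oracle in the sense of Nemirovski and Yudin (1983).

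Luo et al. (2016) and Calandriello et al. (2017) replace the factor $n$ in Online Newton Step by the rank or effective dimension of the data. This does not help here, since the gradients may be spread over all $n$ directions. MetaGrad (van Erven and Koolen 2016) adapts to unknown curvature from one gradient per round, but it is deterministic, so our first lower bound applies to it.

Randomization is known to help in other models, such as offline minimization of finite sums (Woodworth and Srebro 2016) and online linear optimization with few hints (Bhaskara et al. 2021). Our randomized lower bounds hide a hard instance by a random rotation, as in Woodworth and Srebro (2017). One of them shows that the player's overlap with a hidden direction grows at most geometrically, a phenomenon established for eigenvector computation by Simchowitz et al. (2018).

Our algorithm uses the sphere sampling identity of Flaxman et al. (2005). Estimating curvature from the perturbations that one plays is familiar from bandit Newton methods (Fokkema et al. 2024). The subroutine that finds flat directions is a noisy version of the iteration of Oja (1982). Its analysis in Appendix 1 follows the outline of Price and Xun (2024) for adversarial streams: the iterate must grow, and it can only grow in the right direction.

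## 2 Preliminaries

### 2.1 Online convex optimization with gradient feedback

Let $\mathcal B$ be the Euclidean unit ball of $\mathbb R^n$, and let $n,T\ge2$. In round $t$ the player picks $x_t\in2\mathcal B$, pays $f_t(x_t)$, and observes $f_t(x_t)$ and $\nabla f_t(x_t)$. Her regret is

$$\mathrm{Regret}_T=\mathbf E\Big[\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal B}\sum_{t=1}^Tf_t(u)\Big].$$

An *oblivious* adversary fixes all the costs in advance. An *adaptive* adversary chooses $f_t$ knowing $x_1,\dots,x_{t-1}$, but not $x_t$. Lower bounds for this game also hold for players confined to $\mathcal B$.

### 2.2 Notation and definitions

We write $|x|$ for the Euclidean norm and $|x|_Q^2=x^\top Qx$. The operator and Frobenius norms are $\|X\|$ and $\|X\|_F$. The orthogonal projection onto a subspace $V$ is $P_V$.

For $0<\mu\le1$, a twice continuously differentiable $f:\mathbb R^n\to\mathbb R$ belongs to the class $\mathcal C(m,\mu)$ if there is an orthogonal projection $\Pi$ of rank at least $n-m$ such that, for all $x\in2\mathcal B$,

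$$|\nabla f(x)|\le1,\qquad \Pi\nabla f(x)=\nabla f(x),\qquad \mu\Pi\preceq\nabla^2f(x)\preceq\Pi .$$

The kernel of $\Pi$ consists of the *flat directions*. Each cost $f_t$ has its own projection $\Pi_t$, which is not revealed. The player knows $m$ and $\mu$. The two upper bounds can be arranged for any smooth cost by scaling.

Costs in $\mathcal C(0,\mu)$ are strongly convex, and Theorem 1 of HAK gives regret $(1+\log T)/(2\mu)$. For every $m$ we have $\nabla^2f\succeq\mu\nabla f\nabla f^\top$. The costs are therefore $\mu$-exp-concave, and Theorem 2 of HAK gives regret $O(\mu^{-1}n\log T)$.

### 2.3 Summary of our results

**Table 1** Regret on $\mathcal C(1,\mu)$ in the game of Sect. 2.1, for fixed $\mu\le1/6$ and large $n$. The first two upper bounds are due to Zinkevich and HAK.

| Player | Adversary | Lower bound | Upper bound |
|---|---|---|---|
| Deterministic | Oblivious | $\Omega(\sqrt T)$ if $T\le n^2$; $\Omega(n\log T)$ if $T\ge n^3$ | $O(\min\{\sqrt T,n\log T\})$ |
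| Randomized | Adaptive | $\Omega(\sqrt{\min\{T,n\}})$ | $O(\min\{\sqrt T,n\log T\})$ |
| Randomized | Oblivious | $\Omega(\sqrt{\min\{T,\log n\}})$ | $O(\log^3n\,\log T)$ |

At $T=n^2$, for example, the optimal deterministic regret is $\Theta(\sqrt T)$. A randomized player facing an oblivious adversary achieves $O(\log^4T)$. Curvature stops helping a deterministic player once the dimension reaches $\sqrt T$. For the randomized player in the last row, this happens at dimension $\exp(T^{\Theta(1)})$.

## 3 The lower bounds

Throughout this section $\mu\le1/6$. Every hard cost has the form $\frac\mu2\mathrm{dist}(x,L)^2$ for an affine subspace $L$. Such a cost lies in $\mathcal C(\dim L,\mu)$ whenever $\mathrm{dist}(x,L)\le1/\mu$ on $2\mathcal B$.

### 3.1 Deterministic players

The first bound allows the player as many queries as there are flat directions. The case $m=1$ is the game of Sect. 2.1.

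**Theorem 1** *Let $m\ge1$. Consider a deterministic player who, after playing $x_t$, obtains the value and gradient of $f_t$ at $x_t$ and at up to $m-1$ further points, chosen adaptively. For every integer $1\le d\le n$ there is a fixed sequence of costs in $\mathcal C(m,\mu)$ on which*

$$\mathrm{Regret}_T\ge\frac{(1-5\mu)^2}{2\mu}\,d\,\log\Big(1+\frac{\mu^2T}{\pi^2d^2}\Big).$$

Taking $d=\min\{n,\lceil\sqrt T\rceil\}$ gives the first row of Table 1.

*Proof* We first run the player on squared distances to hyperplanes. We then shrink each hyperplane to a small subspace without changing anything she saw.

Put $Y=1/\mu-4$ and $\lambda=(Y-1)^2\le Y^2-1$. Draw $u_1,\dots,u_d$ independently with density $\sqrt d\cos^2(\pi\sqrt d\,s/2)$ on $|s|\le d^{-1/2}$, and set the other coordinates of $u$ to zero. Then $u\in\mathcal B$, and this density has Fisher information $\pi^2d$.

Let $i=i(t)$ cycle through $1,\dots,d$. Given $u$, draw independent $y_t\in\{-Y,Y\}$ with mean $u_i$. Let $E_t=\{x:x_i=y_t\}$ and $\ell_t(x)=\frac\mu2\mathrm{dist}(x,E_t)^2$. Then

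$$\mathbf E[\ell_t(x_t)-\ell_t(u)]=\tfrac\mu2\,\mathbf E(x_{t,i}-u_i)^2 .$$

We use the van Trees inequality (Gill and Levit 1995). For a smooth prior on an interval that vanishes at the endpoints and has Fisher information $I_0$, and data with Fisher information at most $I$, every estimator has mean squared error at least $1/(I_0+I)$.

Before round $t$, coordinate $i$ has been sampled at most $(t-1)/d$ times. Each sample has information $1/(Y^2-u_i^2)\le1/\lambda$, and the other samples are independent of $u_i$. Hence

$$\mathbf E\sum_t[\ell_t(x_t)-\ell_t(u)]\ge\frac\mu2\sum_{t=1}^T\frac1{\pi^2d+(t-1)/(d\lambda)}\ge\frac{\mu\lambda d}2\log\Big(1+\frac T{\pi^2d^2\lambda}\Big).$$

Since $\lambda=(1-5\mu)^2/\mu^2$, this is at least the claimed bound. Fix an outcome of $u,y_1,\dots,y_T$ for which the sum is at least its mean.

Project $u$ and the at most $m$ query points of round $t$ onto $E_t$. Let $L_t\subseteq E_t$ be the affine hull of these projections, so $\dim L_t\le m$. Set $f_t(x)=\frac\mu2\mathrm{dist}(x,L_t)^2$.

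For $u$ and for each query point, the nearest point of $E_t$ lies in $L_t$. So $f_t$ and $\ell_t$ have the same value and gradient at these points. By induction the player behaves identically on the two sequences, and her regret against $u$ is unchanged.

Finally, on $2\mathcal B$ we have $\mathrm{dist}(x,L_t)\le|x-u|+|u_i-y_t|\le Y+4=1/\mu$. Thus $f_t\in\mathcal C(m,\mu)$. □

### 3.2 Randomized players

The construction above passes a line through the projection of $x_t$, so it must know $x_t$ in advance. Against a randomized player we hide the direction of the line instead.

**Theorem 2** *Let $n\ge600$ and $N=\min\{T,\lfloor n/600\rfloor\}$. For every randomized player there is an adaptive adversary with costs in $\mathcal C(1,\mu)$ that forces $\mathrm{Regret}_T\ge\mu\sqrt N/14$.*

**Theorem 3** *Let $n\ge200$ and $N=\min\{T,\lfloor\log_{200}n\rfloor\}$. For every randomized player there is a fixed sequence of costs in $\mathcal C(1,\mu)$ on which $\mathrm{Regret}_T\ge\mu\sqrt N/4$.*

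Both proofs use the following standard fact.

**Lemma 4** (folklore) *Let $O$ be a uniformly random orthogonal matrix. Suppose it is examined by queries $z\mapsto Oz$ and $x\mapsto O^\top x$, each chosen from the earlier answers. Let $V$ be the span of the vectors $z$ and $O^\top x$ that have occurred. Given the answers, $O$ is known on $V$, and its restriction to $V^\perp$ is a uniformly random isometry onto $(OV)^\perp$.*

*Proof* After its known component is removed, a query either is void or concerns a unit vector of $V^\perp$ or $(OV)^\perp$. A uniformly random isometry, conditioned on one pair of corresponding unit vectors, is uniformly random between their orthogonal complements. The lemma follows by induction. □

**The common construction.** Let $O$ be as in Lemma 4. The costs are $f_t(x)=\phi_t(O^\top x)$, and we write $z_t=O^\top x_t$. The comparator is $Ou$ for a fixed unit vector $u$. It suffices to bound the regret on average over $O$, with the player's coins fixed.

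The game begins with at most $N$ *active* rounds. In each of them we choose mutually orthogonal vectors $p_t,e_t,q_t$, with $|e_t|=1$ and $|q_t|\in\{0,1\}$, such that $u\in p_t+\beta e_t+\mathbb Rq_t$. Here $\beta>0$ is a parameter. We set

$$\phi_t(z)=\tfrac\mu2\mathrm{dist}(z,\;p_t+e_t+\mathbb Rq_t)^2 .$$

The distance is at most 4 on $2\mathcal B$, so $f_t\in\mathcal C(1,\mu)$. We have $\phi_t(z)\ge\frac\mu2(1-\langle z,e_t\rangle)^2$ and $\phi_t(u)=\frac\mu2(1-\beta)^2$. Therefore

$$\phi_t(z_t)-\phi_t(u)\ge\mu\big(\beta-\beta^2/2-\langle z_t,e_t\rangle\big).\tag{1}$$

All later rounds use $\phi_t(z)=\frac\mu2|z-u|^2$ and contribute nonnegative regret.

The feedback in an active round can be simulated by two queries to $O$. Let $V_{t-1}$ be the known subspace, with $V_0=\{0\}$. Write $x_t=x'+\rho_t\hat x$, where $x'\in OV_{t-1}$, $0\le\rho_t\le2$, and $\hat x$ is a unit vector orthogonal to $OV_{t-1}$. If $\rho_t=0$, choose $\hat x$ by a fixed rule.

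The first query returns $\zeta_t=O^\top\hat x$. Given the past, $\zeta_t$ is uniform on the unit sphere of $V_{t-1}^\perp$. It determines $z_t\in V_{t-1}+\rho_t\zeta_t$, and hence the value $f_t(x_t)$. The second query returns $O\bar z_t$, where

$$\bar z_t=p_t+e_t+\langle q_t,z_t\rangle q_t .$$

This determines $\nabla f_t(x_t)=\mu(x_t-O\bar z_t)$. Thus $V_t=V_{t-1}+\mathrm{span}(\zeta_t,\bar z_t)$. In both theorems $\dim V_t^\perp\ge n-2N\ge n/2$.

*Proof of Theorem 2* The adversary keeps the flat direction orthogonal to everything the player knows. Let $\beta=1/(6\sqrt N)$, $p_t=P_{V_{t-1}}u$ and $r_t=u-p_t$. Rounds are active as long as $t\le N$ and $|r_t|^2\ge1/2$.

By a fixed rule, choose a unit vector $e_t\in V_{t-1}^\perp$ with $\langle e_t,r_t\rangle=\beta$. Let $q_t$ be the unit vector along $r_t-\beta e_t$. For fixed $O$, these choices depend only on earlier plays.

Since $\langle z_t,e_t\rangle=\rho_t\langle\zeta_t,e_t\rangle$ has conditional mean zero, (1) shows that an active round has expected regret at least $\frac{11}{12}\mu\beta$. It remains to show that $r_t$ shrinks slowly.

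Put $b=\bar z_t-p_t$. The drop $|r_t|^2-|r_{t+1}|^2$ is the squared length of the projection of $r_t$ onto $\mathrm{span}(\zeta_t,b)$. Let $s$ be the length of the projection of $\zeta_t$ onto $\mathrm{span}(e_t,q_t)$. Then $\mathbf Es^2\le4/n$, and

$$|\langle r_t,\zeta_t\rangle|\le s,\qquad|\langle r_t,b\rangle|\le\beta+2s,\qquad|\langle\zeta_t,b\rangle|\le s+2s^2,\qquad |b|\ge1 .$$

If $s\le1/4$, the Gram matrix of $\zeta_t,b$ is at least $I/2$. The drop is then at most $2s^2+2(\beta+2s)^2\le4\beta^2+18s^2$. If $s>1/4$, the same bound holds because the drop is at most 1.

The total expected drop is therefore at most $N(4\beta^2+72/n)\le1/4$. By Markov's inequality, each round $t\le N$ is active with probability at least $1/2$. The regret is at least $\frac N2\cdot\frac{11}{12}\mu\beta\ge\mu\sqrt N/14$. □

*Proof of Theorem 3* Let $e_1,\dots,e_N$ be standard basis vectors, $\beta=N^{-1/2}$, $u=\beta\sum_{s\le N}e_s$ and $p_t=\beta\sum_{s<t}e_s$. Let $q_t$ be the unit vector along $\sum_{t<s\le N}e_s$, with $q_N=0$. All of the first $N$ rounds are active, and the costs depend on $O$ alone.

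Let $P_t$ be the projection onto $\mathrm{span}(e_t,\dots,e_N)$. Put $V'_t=V_{t-1}+\mathbb R\zeta_t$ and $\omega_t=\mathrm{tr}(P_tP_{V'_t})$. Every $z\in V'_t$ satisfies $|P_tz|\le\sqrt{\omega_t}\,|z|$. In particular $|P_tz_t|\le2\sqrt{\omega_t}$.

The second query adds the direction of $b=\bar z_t-P_{V_t'}\bar z_t$ to the known subspace, unless $b=0$. Since $|\bar z_t|\le\sqrt6$,

$$\langle b,e_t\rangle\ge1-\sqrt{6\omega_t},\qquad|P_{t+1}b|\le|\langle q_t,z_t\rangle|+\sqrt{6\omega_t}\le(2+\sqrt6)\sqrt{\omega_t}.$$

If $\omega_t\le1/24$, then $|b|\ge1/2$ and $|P_{t+1}b|^2\le80\,\omega_t|b|^2$. If $\omega_t>1/24$, this last inequality is trivial. Hence

$$\omega_{t+1}\le81\,\omega_t+|P_{t+1}\zeta_{t+1}|^2 .$$

Since $\mathbf E|P_t\zeta_t|^2\le2N/n$, induction gives $\mathbf E\omega_t\le81^tN/(40n)$. Using $n\ge200^N$,

$$\sum_{t\le N}\mathbf E\langle z_t,e_t\rangle\le2\sum_{t\le N}\sqrt{\mathbf E\omega_t}\le\frac94\sqrt{\frac{81^NN}{40n}}\le\frac14 .$$

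Summing (1), the regret is at least $\mu(\sqrt N-3/4)\ge\mu\sqrt N/4$. □

## 4 The algorithm

### 4.1 Sampled Newton Step

**Theorem 5** *In the game of Sect. 2.1 with an oblivious adversary, there is a randomized player with*

$$\mathrm{Regret}_T=O(\mu^{-6}\log^3n\,\log T)$$

*on $\mathcal C(1,\mu)$. For every $m\ge1$ there is one with $\mathrm{Regret}_T\le\mathrm{poly}(m,\log n,1/\mu)\log T$ on $\mathcal C(m,\mu)$.*

The algorithm preconditions its steps by $K=\eta I+XX^\top$, where $X$ has few columns. It takes small steps in most directions and large steps along $X$, whose columns should be nearly flat.

Playing a random perturbation along $X$ reveals the curvature there. The perturbation is cheap when the columns are flat. When it is expensive, the information gained lets us shrink or turn them. New columns come from a subroutine that we call a probe.

We group the rounds into blocks of length $w$. For a block with costs $f_1,\dots,f_w$, write $F=\frac1w\sum f_s$ and $Q=\frac1w\sum\Pi_s$. On $2\mathcal B$,

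$$|\nabla F|\le1,\quad\nabla F\nabla F^\top\preceq Q,\quad\mu Q\preceq\nabla^2F\preceq Q\preceq I,\quad\mathrm{tr}(I-Q)\le m.\tag{2}$$

The second inequality follows from Jensen's inequality. Playing one point $x$ throughout a block reveals $\nabla F(x)$.

A *$(w,\varepsilon,\Gamma)$-probe*, where $0<\varepsilon\le1/4$ and $\Gamma\ge1$, is a randomized strategy for one block. It plays in $\mathcal B$ and outputs $y\in\mathcal B$. For all fixed costs in $\mathcal C(m,\mu)$ and every fixed $r\in\mathbb R^n$, it must satisfy

$$\mathbf E\langle y,r\rangle^2\ge8\varepsilon|r|^2-\Gamma|r|_Q^2.\tag{3}$$

So its output correlates with any direction that stays nearly flat during the block. Given a probe, set

$$k=\lceil4m/\varepsilon\rceil,\qquad\theta_1=\frac{\mu^2}{24k^3},\qquad\theta_2=\frac\mu{6k^2}.$$

> **SAMPLED NEWTON STEP**
>
> Maintain $c\in\mathcal B$, $X\in\mathbb R^{n\times k}$ and $\eta\in(0,1]$, initially $0$, $0$ and $1$. Let $K=\eta I+XX^\top$. Call the state *open* if some unit $\tau\in\mathbb R^k$ has $|X\tau|^2\le\varepsilon\eta$, and *closed* otherwise.
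>
> In each block, draw a uniformly random unit vector $\sigma\in\mathbb R^k$. Independently, choose one of four steps with probability $1/4$ each.
>
> 1. **Move.** Play $c$ and get $g=\nabla F(c)$. Replace $c$ by the projection of $c-4Kg$ onto $\mathcal B$ in the norm induced by $K^{-1}$.
> 2. **Shrink.** Play $c+X\sigma$ and get $h=\nabla F(c+X\sigma)$. Put $C=\theta_1k(X^\top h\sigma^\top+\sigma h^\top X)$. Replace $X$ by $X(I+C)^{-1/2}$.
> 3. **Turn.** Play $c+X\sigma$ and get $h$ as above. Replace $X$ by $(1-\eta\theta_2^2k)^{-1/2}(X-\eta\theta_2k\,h\sigma^\top)$.
> 4. **Probe.** If the state is open, then with probability $\theta_1\eta/\Gamma$ run the probe, replace $X$ by $X(I-\tau\tau^\top)+\sqrt\eta\,y\tau^\top$, and divide $\eta$ by $1+\varepsilon$. If no probe is run, play $c$.
>
> Finally, reduce to 1 every singular value of $X$ that exceeds 1.

**Fig. 1** The Sampled Newton Step algorithm

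Since $\|X\|\le1$ at the start of a block, all plays lie in $2\mathcal B$ and $\|C\|\le2\theta_1k\le1/2$.

**Theorem 6** *Given a $(w,\varepsilon,\Gamma)$-probe for $\mathcal C(m,\mu)$, where $m\ge1$, Sampled Newton Step has regret $O(w\Gamma m^4\mu^{-3}\varepsilon^{-5}\log T)$ against an oblivious adversary.*

We first deduce Theorem 5.

*Proof of Theorem 5* For $m=1$, Lemma 8 in Appendix 1 gives a probe with $w=O(\mu^{-2}\log^2n)$, $\varepsilon=1/64$ and $\Gamma=O(\mu^{-1}\log n)$. For general $m$, use Lemma 9 in Appendix 2. □

### 4.2 Analysis of Sampled Newton Step

One gradient at a random point estimates the product of a Hessian with $X$.

**Lemma 7** *Let $\sigma$ be uniform on the unit sphere of $\mathbb R^k$, and let $|c|\le1$ and $\|X\|\le1$. Then $\mathbf E[k\nabla F(c+X\sigma)\sigma^\top]=MX$ for a symmetric $M$ with $\mu Q\preceq M\preceq Q$. The same holds for a single cost, with $\Pi$ in place of $Q$.*

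*Proof* By the divergence theorem, $\mathbf E[k\psi(\sigma)\sigma]=\mathbf E\nabla\psi(b)$ for continuously differentiable $\psi$, where $b$ is uniform in the unit ball of $\mathbb R^k$. Apply this to each coordinate of $\nabla F(c+X\,\cdot)$ and take $M=\mathbf E\nabla^2F(c+Xb)$. □

*Proof of Theorem 6* Fix the costs and a comparator $u\in\mathcal B$, and put $v=u-c$. Our potential is $W=\Psi+\Lambda\Phi\ge0$, where

$$\Psi=\tfrac12v^\top K^{-1}v,\qquad\Phi=\log\det(I+XX^\top/\eta),\qquad\Lambda=\frac9{\theta_1\mu}.$$

We use the ridge regression identity

$$\Psi=\min\Big\{\frac{|a|^2}2+\frac{|r|^2}{2\eta}\;:\;v=Xa+r\Big\}.\tag{4}$$

If $X$ changes to $X'$ while $\eta$ stays fixed, concavity of $\log\det$ gives

$$\Delta\Phi\le\mathrm{tr}\,K^{-1}(X'X'^\top-XX^\top).\tag{5}$$

The reduction of singular values at the end of a block never increases $W$. It lowers some eigenvalues $\lambda$ of $K$ to $\lambda'=1+\eta$. Each such change lowers $\Phi$ by $\log(\lambda/\lambda')$. Since $|v|\le2$, it raises $\Psi$ by at most $2(1/\lambda'-1/\lambda)\le2\log(\lambda/\lambda')$, and $\Lambda\ge2$. We therefore ignore this reduction.

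Condition on the state at the start of a block, and let $(a,r)$ attain the minimum in (4). Put

$$g=\nabla F(c),\qquad\chi=\mathrm{tr}(X^\top QX),\qquad Z=XX^\top K^{-1}.$$

Then $0\preceq Z\preceq I$ and $\mathrm{tr}\,Z\le k$. By (2), both $|X^\top g|^2$ and $|X^\top h|^2$ are at most $\chi$. Let $M$ be as in Lemma 7. We bound the effect of each step, conditional on its being chosen.

**Claim 1** *Move has $\Delta\Phi=0$ and $\Delta\Psi\le4\langle g,v\rangle+8\eta+8\chi$.*

*Proof* Before projection, $v$ becomes $v+4Kg$. So $\Psi$ changes by $4\langle g,v\rangle+8g^\top Kg$, and $g^\top Kg\le\eta+\chi$. Projecting onto a convex set does not increase the distance, in the same norm, to a point of that set (HAK, Lemma 8). □

**Claim 2** *Shrink has $\mathbf E\Delta\Psi\le2\theta_1(|v|_Q^2+|r|_Q^2)$ and $\mathbf E\Delta\Phi\le-\theta_1\mu\chi+2\theta_1k\eta$.*

*Proof* Lemma 7 gives $\mathbf EC=2\theta_1X^\top MX$. Use $a'=(I+C)^{1/2}a$ and $r'=r$ in (4). Then

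$$\mathbf E\Delta\Psi\le\tfrac12a^\top(\mathbf EC)a\le\theta_1|v-r|_Q^2,$$

which gives the first bound.

Let $J=X^\top K^{-1}X$. Then $0\preceq J\preceq I$ and $XJX^\top=XX^\top-\eta Z$. Also $(I+C)^{-1}-I\preceq-C+2C^2$ and $\mathrm{tr}\,C^2\le4\theta_1^2k^2\chi$. By (5),

$$\mathbf E\Delta\Phi\le-2\theta_1\mathrm{tr}(MXJX^\top)+8\theta_1^2k^2\chi\le-2\theta_1\mu\chi+2\theta_1k\eta+8\theta_1^2k^2\chi .$$

The second bound follows because $8\theta_1k^2\le\mu$. □

**Claim 3** *Turn has $\mathbf E\Delta\Psi\le\frac{\theta_2}2(|v|_Q^2-\mu|r|_Q^2)$ and $\mathbf E\Delta\Phi\le3\theta_2^2k^2\eta-2\theta_2\mu\eta\,\mathbf 1_{\rm closed}$.*

*Proof* Use $a'=(1-\eta\theta_2^2k)^{1/2}a$ and $r'=r+\eta\theta_2k\langle\sigma,a\rangle h$ in (4). Since $\mathbf E\langle\sigma,a\rangle^2=|a|^2/k$, the second-order term of $|r'|^2/(2\eta)$ has mean at most $\eta\theta_2^2k|a|^2/2$. The decrease in $|a|^2/2$ cancels it. Thus

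$$\mathbf E\Delta\Psi\le\theta_2\,r^\top MXa=\theta_2\,r^\top M(v-r)\le\tfrac{\theta_2}2(|v|_M^2-|r|_M^2),$$

which gives the first bound.

By (5), the rank-one update changes $\Phi$ by at most $-2\eta\theta_2\mathrm{tr}(MZ)+\eta\theta_2^2k^2$ in expectation. The scalar factor adds at most $-k\log(1-\eta\theta_2^2k)\le2\eta\theta_2^2k^2$.

We always have $\mathrm{tr}(MZ)\ge0$. In a closed state all $k$ eigenvalues of $X^\top X$ exceed $\varepsilon\eta$, so $\mathrm{tr}\,Z\ge k\varepsilon/2\ge2m$. Then (2) gives $\mathrm{tr}(MZ)\ge\mu(\mathrm{tr}\,Z-m)\ge\mu$. □

**Claim 4** *The fourth step has $\mathbf E\Delta\Psi\le\frac{\theta_1}4|r|_Q^2$ and $\mathbf E\Delta\Phi\le2\theta_1k\eta\,\mathbf 1_{\rm open}$.*

*Proof* Suppose the probe is run. Put $\alpha=\langle\tau,a\rangle$, $s=\langle y,r\rangle$ and $\tilde r=r-sy/2$. In (4) use

$$a'=a-\alpha\tau+\frac s{2\sqrt\eta}\tau,\qquad r'=\tilde r+\alpha X\tau .$$

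Then $|a'|^2=|a|^2-\alpha^2+s^2/(4\eta)$ and $|\tilde r|^2\le|r|^2-\frac34s^2$. Since $|X\tau|^2\le\varepsilon\eta$ and $\varepsilon\le1/4$,

$$(1+\varepsilon)|r'|^2\le(1+\varepsilon)\big[(1+2\varepsilon)|\tilde r|^2+(\varepsilon+\tfrac12)\eta\alpha^2\big]\le(1+4\varepsilon)|\tilde r|^2+\eta\alpha^2 .$$

Hence $\Delta\Psi\le(8\varepsilon|r|^2-s^2)/(4\eta)$. By (3), its mean is at most $\Gamma|r|_Q^2/(4\eta)$.

Also $X'X'^\top\preceq XX^\top+\eta yy^\top$, so $\Delta\Phi\le\log2+k\log(1+\varepsilon)\le2k$. Multiplying both bounds by the probability $\theta_1\eta/\Gamma$ proves the claim. □

Let $R$ be the regret of the block against $u$, divided by $w$. By (2),

$$F(c)-F(u)\le-\langle g,v\rangle-\tfrac\mu2|v|_Q^2,\qquad\mathbf EF(c+X\sigma)\le F(c)+\chi/2 .$$

Running the probe costs at most 2 more per round than playing $c$. Therefore

$$4\,\mathbf ER\le-4\langle g,v\rangle-2\mu|v|_Q^2+\chi+2\theta_1\eta\,\mathbf 1_{\rm open}.$$

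Adding the four claims gives a bound on $4\,\mathbf E[R+\Delta W]$. The terms in $\langle g,v\rangle$ cancel. The coefficients of $|v|_Q^2$, $|r|_Q^2$ and $\chi$ are, respectively,

$$-2\mu+2\theta_1+\tfrac12\theta_2\le0,\qquad\tfrac94\theta_1-\tfrac12\theta_2\mu\le0,\qquad9-\Lambda\theta_1\mu=0 .$$

For the coefficient of $\eta$, note that $2\theta_1k=3\theta_2^2k^2=\theta_2\mu/2$ and $\Lambda\theta_2\mu=36k/\mu$. In a closed state the coefficient is $8-36k/\mu\le0$. In an open state it is $8+2\theta_1+54k/\mu\le64k/\mu$. Thus

$$\mathbf E[R+\Delta W]\le\frac{16k}\mu\,\eta\,\mathbf 1_{\rm open}.\tag{6}$$

An open block runs the probe with probability $\theta_1\eta/(4\Gamma)$. Each probe divides $\eta$ by $1+\varepsilon$, so at most $1+2\varepsilon^{-1}\log T$ probes start while $\eta\ge1/T$. Blocks with $\eta<1/T$ contribute at most 1 to the sum of the $\eta$'s. Hence

$$\mathbf E\sum_{\rm blocks}\eta\,\mathbf 1_{\rm open}\le1+\frac{4\Gamma}{\theta_1}\Big(1+\frac{2\log T}\varepsilon\Big).$$

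Sum (6) over the complete blocks, using $W\le1/2$ initially and $W\ge0$ at the end. A final incomplete block adds at most $3w$ to the regret. The total is $O(w\Gamma k^4\mu^{-3}\varepsilon^{-1}\log T)$, and $k=O(m/\varepsilon)$. □

### 4.3 Implementation and running time

The algorithm needs neither the horizon nor the cost values. For $m=1$ we have $k=256$. It then stores $O(n)$ numbers and takes $O(n)$ time per round, apart from spectral decompositions of constant size and at most one generalized projection per block. Given the singular value decomposition of $X$, that projection reduces to finding one scalar Lagrange multiplier.

## 5 Conclusions

With gradient feedback, one flat direction makes the factor $n$ in the bound of Online Newton Step unavoidable for deterministic players. Randomization reduces it to a power of $\log n$ when the adversary is oblivious and the player may use the larger ball. It cannot remove the dependence on $n$, and against an adaptive adversary the dependence stays polynomial.

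Three questions remain. We do not know whether Theorem 5 holds for a player confined to $\mathcal B$. The bounds in the last two rows of Table 1 do not match. Finally, our constants are large and the polynomial for general $m$ has high degree, so a practical version of the algorithm needs further work.

## Appendix 1 A probe for one flat direction

Both appendices use $\ell=\log(40n)$, a step size $\gamma\le1/1000$, and

$$\nu=\gamma\mu/2,\qquad w=\lceil4\ell/(\gamma\mu)\rceil .$$

These satisfy

$$\gamma w\le5\ell/\mu,\qquad(1+\nu)^w\ge40n,\qquad(1+\nu)^2(1-\gamma\mu)\le1,\qquad(1+\nu)^2\le2.\tag{7}$$

It suffices to prove (3) for a unit vector $r$. We write $\varphi_s=|\Pi_sr|$, so that $\sum_s\varphi_s^2=w|r|_Q^2$.

**Lemma 8** *With $\gamma=\mu/(1000\ell)$, there is a $(w,\,1/64,\,63\ell/\mu)$-probe for $\mathcal C(1,\mu)$.*

*Proof* Draw $y_1$ uniformly from $\frac1{10}\mathcal B$. In round $s$, if $|y_s|\ge1/2$, play 0 and keep $y_{s+1}=y_s$. Otherwise draw a random sign $\sigma_s$, play $\sigma_sy_s$, and set

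$$y_{s+1}=(1+\nu)\big(y_s-\gamma\sigma_s\nabla f_s(\sigma_sy_s)\big).$$

Output $y=y_{w+1}$, which lies in $\mathcal B$. We may assume $\gamma\sum_s\varphi_s^2\le1/100$, since otherwise the right side of (3) is negative.

*The component orthogonal to $r$ stays small.* Write $y_s=z_sr+b_s$ with $b_s\perp r$, and suppose $|y_s|<1/2$. By Lemma 7 with $k=1$, the mean of $\sigma_s\nabla f_s(\sigma_sy_s)$ is $My_s$, where $\mu\Pi_s\preceq M\preceq\Pi_s$.

If $\Pi_s=I-qq^\top$, then $\langle q,r\rangle^2=1-\varphi_s^2$, so $\langle q,b_s\rangle^2\le\varphi_s^2|b_s|^2$. Thus $|\Pi_sb_s|^2\ge(1-\varphi_s^2)|b_s|^2$, and this also holds if $\Pi_s=I$. It follows that

$$2b_s^\top My_s\ge|b_s|_M^2-z_s^2|r|_M^2\ge\mu|b_s|^2-\varphi_s^2/2 .$$

By (7), the conditional mean of $|b_{s+1}|^2$ is at most $|b_s|^2+\gamma\varphi_s^2+2\gamma^2$. This is also true when $|y_s|\ge1/2$. Summing gives $\mathbf E|b_{w+1}|^2\le3/100$.

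*The iterate usually becomes large.* Fix all the signs. Call a starting point *bad* if it leads to $|y|<1/2$, in which case the update is applied in every round.

Suppose two bad points differ by $\delta r$. In round $s$ the difference of their trajectories is multiplied by $(1+\nu)(I-\gamma M_s)$, where $M_s$ is an average of Hessians and $0\preceq M_s\preceq\Pi_s$. Write this difference as $\delta(1+\nu)^{s-1}(r+d_s)$, with $d_1=0$. Then $d_{s+1}=d_s-\gamma M_s(r+d_s)$. Since $\gamma M_s^2\preceq M_s$,

$$|d_{s+1}|^2\le|d_s|^2-2\gamma d_s^\top M_s(r+d_s)+\gamma|r+d_s|_{M_s}^2\le|d_s|^2+\gamma\varphi_s^2 .$$

So $|d_{w+1}|\le1/2$. The two outputs are less than 1 apart, which forces $|\delta|\le2(1+\nu)^{-w}\le1/(20n)$.

The bad set therefore meets every line parallel to $r$ in length at most $1/(20n)$. For the ball $\frac1{10}\mathcal B$, the ratio of the area of a central section to the volume is at most $5n$, by comparison with the inscribed double cone. So $y_1$ is bad with probability at most $1/4$.

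Combining the two parts, $\mathbf E\langle y,r\rangle^2\ge\frac34\cdot\frac14-\frac3{100}\ge\frac18$. □

## Appendix 2 A probe for several flat directions

When $m>1$, another flat direction may grow before $r$ does. We therefore iterate many columns and rescale those that become large. The rescaling is made noisy so that it cannot react to a small component along $r$.

**Lemma 9** *For every $m\ge1$ there is a $(w,\varepsilon,1)$-probe for $\mathcal C(m,\mu)$ with $w$ and $1/\varepsilon$ bounded by a polynomial in $m$, $\log n$ and $1/\mu$.*

*Proof* Set

$$\kappa=\lceil2000\ell m\rceil,\qquad\gamma=\frac\mu{1000\ell\kappa},\qquad\rho=\frac1{140\kappa^2w},\qquad8\varepsilon=\frac{\rho^2}{144\kappa}.$$

Let $Y_1\in\mathbb R^{n\times\kappa}$ have independent centered Gaussian entries of variance $\rho^2(1+\nu)^{-2w}/\kappa$. In round $s$, draw a symmetric $\kappa\times\kappa$ matrix $U_s$ whose entries on and above the diagonal are independent and uniform on $[-\frac1{4\kappa},\frac1{4\kappa}]$. Put

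$$S_s=Y_s^\top Y_s+\tfrac14I+U_s,\qquad R_s=\max(S_s,I)^{-1/2},\qquad X_s=Y_sR_s,$$

where the maximum is applied to eigenvalues. Play $X_s\sigma_s$ for a uniformly random unit $\sigma_s\in\mathbb R^\kappa$, observe the gradient $h_s$, and set

$$Y_{s+1}=(1+\nu)(X_s-\gamma\kappa\,h_s\sigma_s^\top).$$

Output $y=Y_{w+1}\tau/2$ for a uniformly random unit $\tau$.

Since $\|U_s\|\le1/4$, we have $Y_s^\top Y_s\preceq S_s\preceq Y_s^\top Y_s+I/2$. Hence $\|X_s\|\le1$, $\|Y_{s+1}\|\le2$ and $y\in\mathcal B$. We may assume $|r|_Q\le\mu/(50\ell\kappa)$, since otherwise $|r|_Q^2\ge\rho^2\ge8\varepsilon$ and (3) is trivial.

Write $Y_1=Y_1^\circ+(1+\nu)^{-w}r\xi^\top$, where $Y_1^\circ=(I-rr^\top)Y_1$. The vector $\xi\sim N(0,\rho^2I/\kappa)$ is independent of $Y_1^\circ$. We compare the probe with a *reference run*, marked by $\circ$, that starts at $Y_1^\circ$ and is independent of $\xi$.

*The reference run rescales little.* We omit the mark $\circ$ in the next two displays. The matrices $S_s$ and $R_s$ commute, $S_s\succeq I$ on the range of $I-R_s^2$, and $Y_s^\top Y_s\succeq S_s-I/2$. Therefore

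$$\|X_s\|_F^2\le\|Y_s\|_F^2-\tfrac12\mathrm{tr}(I-R_s^2).$$

Also $\mathrm{tr}(X_s^\top\Pi_sX_s)\ge\|X_s\|_F^2-m$. So Lemma 7 and (7) give

$$\mathbf E\|Y_{s+1}\|_F^2\le\mathbf E\|X_s\|_F^2+4\gamma\mu m+2\gamma^2\kappa^2 .$$

Since $\mathbf E\|Y_1^\circ\|_F^2\le1$, summing yields

$$\tfrac12\,\mathbf E\sum_s\mathrm{tr}\big(I-(R_s^\circ)^2\big)\le1+20\ell m+\kappa/100\le\kappa/40 .$$

Let $A=R_1^\circ\cdots R_w^\circ$, so $\|A\|\le1$. Multiplying a contraction by $R_s^\circ$ lowers its squared Frobenius norm by at most $\mathrm{tr}(I-(R_s^\circ)^2)$. By Markov's inequality, $\|A\|_F^2\ge\kappa/2$ with probability at least $9/10$.

Condition on such a reference run. The variables $|\xi|^2$ and $|A^\top\xi|^2$ have means $\rho^2$ and at least $\rho^2/2$, and variances at most $2\rho^4/\kappa$. By Chebyshev's inequality and the symmetry of $\xi$, with probability at least $1/2-34/\kappa$ we have

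$$|\xi|^2\le2\rho^2,\qquad|A^\top\xi|\ge\rho/2,\qquad\big\langle(Y_{w+1}^\circ)^\top r,\;A^\top\xi\big\rangle\ge0.\tag{8}$$

Unconditionally, (8) holds with probability at least $2/5$.

*The two runs can be coupled.* Use the same $\sigma_s$ in both. As long as the matrices $S$ have agreed, couple $S_s$ maximally with $S_s^\circ$ given the joint past. This leaves the reference run independent of $\xi$. While the matrices agree,

$$Y_s-Y_s^\circ=(1+\nu)^{s-1-w}(r\xi_s^\top+D_s),$$

where $\xi_1=\xi$, $\xi_{s+1}=R_s\xi_s$, $D_1=0$ and

$$D_{s+1}=D_sR_s-\gamma\kappa M_s(r\xi_{s+1}^\top+D_sR_s)\sigma_s\sigma_s^\top .$$

Here $M_s$ is the average Hessian between the two plays, so $0\preceq M_s\preceq\Pi_s$ and $|M_sr|\le\varphi_s$. The map $D\mapsto D-\gamma\kappa M_sD\sigma_s\sigma_s^\top$ does not increase the Frobenius norm. Hence

$$\|D_s\|_F\le\gamma\kappa|\xi|\sum_j\varphi_j\le\gamma\kappa w|r|_Q|\xi|\le|\xi|/10 .$$

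Suppose $|\xi|^2\le2\rho^2$. The Gram matrices of $Y_s$ and $Y_s^\circ$ then differ by at most $7\rho$ in Frobenius norm. Indeed, the difference is at most $|\xi|^2$ for $s=1$, and at most $4\|Y_s-Y_s^\circ\|_F$ for $s>1$.

Each entry of $U_s$ is uniform on an interval of length $1/(2\kappa)$. So the conditional laws of $S_s$ and $S_s^\circ$ are within total variation distance $2\kappa\cdot\kappa\cdot7\rho$. Over the whole block, the coupling fails with probability at most $14\kappa^2\rho w=1/10$.

With probability at least $1/4$, therefore, (8) holds and the coupling succeeds. In that event

$$|Y_{w+1}^\top r|\ge\big|(Y_{w+1}^\circ)^\top r+A^\top\xi\big|-\|D_{w+1}\|_F\ge\frac\rho2-\frac{\sqrt2\rho}{10}\ge\frac\rho3 .$$

Thus $\mathbf E\langle y,r\rangle^2=\mathbf E|Y_{w+1}^\top r|^2/(4\kappa)\ge\rho^2/(144\kappa)=8\varepsilon$. □

## References

Abernethy, J., Bartlett, P. L., Rakhlin, A., & Tewari, A. (2008). Optimal strategies and minimax lower bounds for online convex games. In *COLT*.

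Bhaskara, A., Cutkosky, A., Kumar, R., & Purohit, M. (2021). Logarithmic regret from sublinear hints. arXiv:2111.05257.

Calandriello, D., Lazaric, A., & Valko, M. (2017). Second-order kernel online convex optimization with adaptive sketching. arXiv:1706.04892.

Flaxman, A. D., Kalai, A. T., & McMahan, H. B. (2005). Online convex optimization in the bandit setting: gradient descent without a gradient. In *SODA*.

Fokkema, H., van der Hoeven, D., Lattimore, T., & Mayo, J. J. (2024). Online Newton method for bandit convex optimisation. In *COLT*.

Gill, R. D., & Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, *1*, 59–79.

Hazan, E., Agarwal, A., & Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*, *69*, 169–192.

Luo, H., Agarwal, A., Cesa-Bianchi, N., & Langford, J. (2016). Efficient second order online learning by sketching. In *NIPS*.

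Nemirovski, A. S., & Yudin, D. B. (1983). *Problem complexity and method efficiency in optimization*. Wiley.

Oja, E. (1982). Simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, *15*, 267–273.

Price, E., & Xun, Z. (2024). Spectral guarantees for adversarial streaming PCA. arXiv:2408.10332.

Simchowitz, M., El Alaoui, A., & Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*.

van Erven, T., & Koolen, W. M. (2016). MetaGrad: multiple learning rates in online learning. In *NIPS*.

Vovk, V. (2001). Competitive on-line statistics. *International Statistical Review*, *69*, 213–248.

Woodworth, B., & Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. In *NIPS*.

Woodworth, B., & Srebro, N. (2017). Lower bound for randomized first order convex optimization. arXiv:1709.03594.

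Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.
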